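\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[top=2cm,bottom=3cm,left=2cm,right=2cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\K}{\mathbb K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\bB}{\mathbf B}
\newcommand{\sS}{\mathsf S}
\newcommand{\fm}{\mathfrak m}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\newcommand{\GLT}{\sim_{\rm GLT}^{\Omega}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\An}{An}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

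\title{Quantum ergodicity of Hermitian banded reduced Toeplitz matrices\\ on smooth curved domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of reduced generalized locally Toeplitz (GLT) sequences describes the eigenvalues of discretization matrices on a general domain. We describe the eigenvectors in the Hermitian case with constant coefficients. Let $f$ be a real trigonometric polynomial in $d\ge2$ variables with at least one nondegenerate critical point. Let $\Omega$ be a bounded connected domain with piecewise $C^\infty$ boundary of finite area, whose Gauss curvature is nonzero almost everywhere. Restrict the Toeplitz matrix of $f$ to the grid points in $\Omega$. We prove that, in any orthonormal eigenbasis, almost all eigenvectors equidistribute over $\Omega\times\{f=E\}$, where $E$ is the eigenvalue. No ergodicity, genericity, analyticity or convexity of $\Omega$ is assumed. The proof shows that symbols evolve according to a billiard in which each ray splits into infinitely many, with explicit probabilities. Its main step is an analogue of Ivrii's conjecture for this billiard in every dimension: almost no broken ray returns to its starting point, even if parts of it are run backwards.
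\end{abstract}

A linear differential problem on a domain $\Omega\subseteq(0,1)^d$, discretized on grids of decreasing step, produces a sequence of matrices of growing size. GLT theory attaches to the sequence a \textit{symbol} $a(x,\theta)$, a function of the position $x$ and the frequency $\theta$. For Hermitian matrices, the symbol gives the asymptotic distribution of the eigenvalues \cite{serra,book}. Barbarino \cite{barb} developed the theory of \textit{reduced} GLT sequences, which does this on every Peano--Jordan measurable domain. It has since been carried to unbounded domains \cite{unbounded}.

For a scheme with constant coefficients the symbol is a function $f(\theta)$, and the matrices are the reduced Toeplitz matrices $H_n=T_n^\Omega(f)$. Their eigenvalue distribution does not depend on $\Omega$. In the design of solvers, however, the symbol is also read as a statement on eigenvectors. On a cube the eigenvectors of the discrete Laplacian are products of sines, each with a single frequency up to signs, and fast solvers rest on this fact. We ask what replaces it on the domains for which reduced GLT sequences were introduced.

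Suppose that $d\ge2$, that $f$ is a real trigonometric polynomial with a nondegenerate critical point, and that $\Omega$ is connected and piecewise smooth, with Gauss curvature nonzero almost everywhere. The precise assumptions are \textbf{H1} and \textbf{H2} below. Let $\psi_1,\dots,\psi_{d_n}$ be any orthonormal eigenbasis of $H_n$, with eigenvalues $E_i$. Our main result, Theorem \ref{main}, gives
\[
\frac1{d_n}\sum_{i=1}^{d_n}\bigl|\psi_i^*A_n\psi_i-\langle a\rangle(E_i)\bigr|^2\longrightarrow0
\]
for every uniformly bounded reduced GLT sequence $\{A_n\}_n$ with continuous symbol $a$. Here $\langle a\rangle(E)$ is the mean of $a$ over $\Omega\times\{f=E\}$. So almost every eigenvector fills the whole domain and carries all the frequencies allowed by its eigenvalue.

This property is called \textit{quantum ergodicity}. For the continuous Laplacian it holds when the geodesic or billiard flow is ergodic \cite{shn,zel,cdv,gl,zz}. That assumption fails in every smooth planar convex domain of positive curvature \cite{laz}, and all these domains are covered here. On lattices, McKenzie and Sabri \cite{ms} and Cao and Xiang \cite{cx} proved equidistribution in position on cubes, where equidistribution in frequency is false. Ul\v{c}akar and Vidmar \cite{uv} observed chaotic eigenvectors numerically on lattice versions of Sinai billiards. We know of no published proof for a curved domain.

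The mechanism is diffraction at the staircase formed by the grid. A wave of frequency $\theta$ that hits the boundary, at a point with normal $\nu$, leaves with all the outgoing frequencies in $(\theta+\R\nu)\cap\{f=f(\theta)\}$. We compute the probabilities, and prove in Theorem \ref{egorov} that symbols follow the resulting random billiard. The obstacle is interference between rays that split and later meet again. This obstacle is familiar from the work of Jakobson, Safarov and Strohmaier on discontinuous metrics \cite{jss}, which is the closest to ours. In the appendix to that paper, Colin de Verdi\`ere excludes it for generic members of a family of examples.

Theorem \ref{closed} excludes it for \emph{every} $f$ and $\Omega$ satisfying \textbf{H1} and \textbf{H2}. In particular the periodic orbits have measure zero, which is the lattice analogue of Ivrii's conjecture. The Euclidean conjecture in the plane is treated in the recent preprint \cite{ivrii}, from which we take the idea of separating mirrors with algebraic and nonalgebraic Taylor series. Our billiard is a different one. To treat it in all dimensions we use two features that the Euclidean billiard lacks: $f$ is transcendental, so the method of Ax \cite{ax} applies, and the reflection law depends on the energy.

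In Section \ref{sec:glt} we fix the assumptions and recall what we need about reduced GLT sequences. Section \ref{sec:billiard} defines the billiard and proves its ergodicity. Section \ref{sec:chains} rules out closed chains of rays. Section \ref{sec:half} solves the reflection problem on a half-space, and Section \ref{sec:evolution} derives the evolution of symbols. The results on eigenvectors are in Section \ref{sec:eig}, and Section \ref{sec:future} lists open cases.

\section{Reduced GLT Sequences}\label{sec:glt}

\subsection{Notation and Assumptions}

Throughout, $d\ge2$, the set $\Omega\subseteq(0,1)^d$ is open, and
\[
h=\frac1{n+1},\qquad \Lambda_n=\{j\in\Z^d: hj\in\Omega\},\qquad d_n=\#\Lambda_n .
\]
Matrices are indexed by $\Lambda_n$ and extended by zero when convenient. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_2$. The torus $\T^d=\R^d/2\pi\Z^d$ carries its probability measure, and $X=\Omega\times\T^d$. For $g=\sum_kg_ke^{\ii k\cdot\theta}$ and a function $\chi$ on $\Omega$, we put $T_n^\Omega(g)=[g_{j-j'}]$ and $D_n^\Omega(\chi)=\operatorname{diag}\chi(hj)$. We study $H_n=T_n^\Omega(f)$ under two standing assumptions.

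\begin{enumerate}[leftmargin=30pt]
\item[\textbf{H1.}] $f$ is a real trigonometric polynomial, and it has a critical point with invertible Hessian.
\item[\textbf{H2.}] $\Omega$ is connected. Its boundary is the union of a set $\Sigma$ of finite area and a closed set of zero $(d-1)$-dimensional Hausdorff measure. Near each point of $\Sigma$, the set $\Omega$ is one side of a $C^\infty$ hypersurface. The Gauss curvature (the product of the principal curvatures) is nonzero a.e.\ on $\Sigma$.
\end{enumerate}

For example, every connected domain with real-analytic boundary satisfies \textbf{H2}. We write $v=\nabla f$, and $\nu$ for the inner unit normal. By \textbf{H2}, the components of $\nu(x)$ are rationally independent for a.e.\ $x\in\Sigma$.

Call $\theta$ \textit{regular} if the map $\theta\mapsto(f(\theta),\text{direction of }v(\theta))$ is a local diffeomorphism there. At regular points, let $Y$ be the vector field along which the direction of $v$ is constant and $Y\cdot v=1$. It is a rational function of $z=(e^{\ii\theta^1},\dots,e^{\ii\theta^d})$.

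\begin{lemma}\label{nondeg}
Almost every $\theta$ is regular. The functions $1,Y^1,\dots,Y^d$ are linearly independent over the algebraic closure of $\C(f)$.
\end{lemma}
\begin{proof}
Let $Z,Z'$ run over the fields $v^a\partial_b-v^b\partial_a$, which annihilate $f$. A linear relation would prevent the vectors $ZY$ and $ZZ'Y$ from spanning $\C^d$ at any point. By analyticity, it is enough to find one regular point where they span.

Replace $f$ by a nondegenerate quadratic form $Q$. Then each point with $Q\ne0$ is regular, and $Y=\theta/2Q$. The vectors $ZY$ span the tangent space of the level set. Some $ZZ'Y$ is transversal to it, because $Q$ is nondegenerate on that space. These properties are open under smooth convergence and invariant under rescaling. At the critical point $\theta_c$ of \textbf{H1}, the functions $\varepsilon^{-2}(f(\theta_c+\varepsilon\theta)-f(\theta_c))$ converge to such a $Q$.
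\end{proof}

\subsection{Symbols}

We write $\{A_n\}_n\GLT a$ for a reduced GLT sequence with symbol $a:X\to\C$. From \cite{barb} we use $h^dd_n\to|\Omega|$ and the following properties.

\begin{enumerate}[leftmargin=30pt]
\item[\textbf{R1.}] $T_n^\Omega(g)$ has symbol $g$, and $D_n^\Omega(\chi)$ has symbol $\chi$ if $\chi$ is continuous a.e. A sum of matrices of rank $o(d_n)$ and matrices of norm $o(1)$ has symbol $0$.
\item[\textbf{R2.}] Symbols respect linear combinations, products, adjoints, and continuous functions of Hermitian matrices.
\item[\textbf{R3.}] The singular values of $A_n$ are asymptotically distributed as $|a|$. If the $A_n$ are Hermitian, their eigenvalues are distributed as $a$.
\item[\textbf{R4.}] If $\{B_{n,m}\}_n\GLT b_m$, $b_m\to a$ in measure, and $\lim_m\limsup_nh^d\|A_n-B_{n,m}\|_2^2=0$, then $\{A_n\}_n\GLT a$.
\end{enumerate}

A sequence is \textit{bounded} if $\sup_n\|A_n\|<\infty$. By \textbf{R3} and polarization, bounded sequences with symbols $a$ and $c$ satisfy
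\begin{equation}\label{trace}
h^d\|A_n\|_2^2\to\int_X|a|^2,\qquad h^d\tr(A_nC_n)\to\int_Xac .
\end{equation}

\begin{lemma}\label{quant}
There are linear maps $\Op_n$ from $C(\overline X)$ to matrices such that $\Op_n(1)=I$, $\Op_n(a)\ge0$ for $a\ge0$, $\|\Op_n(a)\|\le\|a\|_\infty$, and $\{\Op_n(a)\}_n\GLT a$.
\end{lemma}
\begin{proof}
Divide $\Z^d$ into cubes $Q$ of side $\lfloor h^{-1/2}\rfloor$. For each cube meeting $\Lambda_n$, choose $x_Q\in hQ\cap\Omega$. Let $\Op_n(a)$ be block diagonal, with the Toeplitz matrix of $a(x_Q,\cdot)$ on $Q\cap\Lambda_n$. The first three properties are clear. For $a=\chi(x)e^{\ii k\cdot\theta}$, the matrix differs from $D_n^\Omega(\chi)T_n^\Omega(e^{\ii k\cdot\theta})$ by small rank plus small norm. Uniform approximation and \textbf{R4} give the general case.
\end{proof}

\subsection{Grid Points Near the Boundary}

Let $\delta$ be the signed distance from $\partial\Omega$, positive inside. It is smooth on a neighbourhood $\mathcal U$ of $\Sigma$, where we put $\nu=\nabla\delta$. The \textit{depth} of a grid point is $y_j=\delta(hj)/h$. On compact subsets of $\mathcal U$,
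\begin{equation}\label{depth}
y_{j+k}=y_j+k\cdot\nu(hj)+O(h).
\end{equation}

\begin{lemma}\label{equi}
For $\Psi\in C_c(\mathcal U\times\R)$ we have $h^{d-1}\sum_{j\in\Z^d}\Psi(hj,y_j)\to\int_\Sigma\int_\R\Psi(x,y)\,dy\,dS(x)$.
\end{lemma}
\begin{proof}
We may take $\Psi$ Lipschitz. Replace $j$ by $j+s$ in the sum, with $s\in\R^d/\Z^d$. The resulting functions of $s$ are uniformly Lipschitz, since $O(h^{1-d})$ terms are nonzero. Their $q$-th Fourier coefficient is
\[
\int_\Sigma\int_\R\Psi(x,y)e^{-2\pi\ii q\cdot(x/h+y\nu(x))}\,dy\,dS+o(1).
\]
If $q\ne0$, then $q$ is a.e.\ not normal to $\Sigma$, so the image of $dS$ under $x\mapsto q\cdot x$ is absolutely continuous. The coefficient then tends to zero by the Riemann--Lebesgue lemma. Hence the functions converge uniformly to the limit of their means.
\end{proof}

\section{The Lattice Billiard}\label{sec:billiard}

\subsection{Chords and Channels}

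A particle at $(x,\theta)\in X$ moves with velocity $v(\theta)$ and has energy $E=f(\theta)$. It arrives at the boundary in $\Gamma_-$ and leaves it in $\Gamma_+$, where
\[
\Gamma_\pm=\{(x,\theta)\in\Sigma\times\T^d:\pm v(\theta)\cdot\nu(x)>0\},\qquad d\sigma=|v\cdot\nu|\,dS\,d\theta .
\]
By the area formula, a.e.\ point of $X$ lies on a chord running from $\Gamma_+$ to $\Gamma_-$, and $dx\,d\theta=d\sigma\,ds$, where $s$ is the time along the chord. A bounded solution of $\partial_tb+v\cdot\nabla_xb=0$ is constant along a.e.\ free trajectory. So it has boundary values on $\Gamma_\pm$ and satisfies Green's formula. In particular,
\begin{equation}\label{balance}
\int_Xb(T)-\int_Xb(0)=\int_0^T\Bigl(\int_{\Gamma_+}b\,d\sigma-\int_{\Gamma_-}b\,d\sigma\Bigr)dt .
\end{equation}

Fix $x\in\Sigma$ with rationally independent normal. The \textit{class} of $(x,\theta)$ consists of the points $\theta+\lambda\nu$ of energy $E=f(\theta)$, which we call \textit{channels}. We identify them with the real roots of
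\[
\phi(\lambda)=E,\qquad\text{where}\quad \phi(\lambda)=f(\theta+\lambda\nu).
\]
For a.e.\ $\theta$ these roots are simple. The letter $\alpha$ denotes an incoming channel ($\phi'<0$), and $\beta$ an outgoing one ($\phi'>0$).

The measure $|v\cdot\nu|\,d\theta$ is a constant multiple of $d\xi\,dE$, where $\xi$ is the projection of $\theta$ on $\nu^\perp$. So the local maps from one channel of a class to another preserve $\sigma$. A property of a.e.\ channel therefore holds for all the channels of a.e.\ class. For measurable $F\ge0$ we also get
\begin{equation}\label{transport}
\int_{\Gamma_+}\sum_\alpha F(x,\alpha,\beta)\,d\sigma(x,\beta)=\int_{\Gamma_-}\sum_\beta F(x,\alpha,\beta)\,d\sigma(x,\alpha),
\end{equation}
where the sums run over the class.

\subsection{The Reflection Law}

For a class with simple roots, define
\begin{equation}\label{herg}
\fm(w)=\exp\int_{\{\phi<E\}}\Bigl(\frac1{s-w}-\frac s{1+s^2}\Bigr)ds,\qquad \Im w>0 .
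\end{equation}
This function has positive imaginary part. It extends to a meromorphic function, real on $\R$, with simple poles at the points $\alpha$ and simple zeros at the points $\beta$. Put
\begin{equation}\label{prob}
r_\alpha=-\operatorname{Res}_\alpha\fm,\qquad r_\beta=\frac1{\fm'(\beta)},\qquad p(\alpha,\beta)=\frac{r_\alpha r_\beta}{(\alpha-\beta)^2}>0 .
\end{equation}
Moving the origin of the line multiplies $\fm$ by a positive constant and does not change $p$. The next lemma is an instance of Clark's construction of orthogonal bases \cite{clark}.

\begin{lemma}\label{cauchy}
The matrix $C_{\beta\alpha}=\sqrt{r_\alpha r_\beta}/(\alpha-\beta)$ is unitary, so $\sum_\alpha p(\alpha,\beta)=\sum_\beta p(\alpha,\beta)=1$. Moreover,
\begin{equation}\label{partial}
\frac{\fm(w)-\fm(w')}{w-w'}=\sum_\alpha\frac{r_\alpha}{(\alpha-w)(\alpha-w')}.
\end{equation}
\end{lemma}
\begin{proof}
By almost periodicity, $\{\phi<E\}$ and $\{\phi>E\}$ have positive lower density on both half-lines. Hence, as $y\to+\infty$,
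\[
\log\frac{|\fm(\ii y)|}{y}=-\int_{\{\phi<E\}\triangle(-\infty,0)}\Bigl|\frac s{1+s^2}-\frac s{y^2+s^2}\Bigr|ds\longrightarrow-\infty .
\]
So the Herglotz representation of $\fm$ has no linear term, which gives \eqref{partial}. Taking $w,w'$ among the zeros of $\fm$ shows that the rows of $C$ are orthonormal. The function $-1/\fm$ is given by \eqref{herg} with $\{\phi>E\}$, and the same argument applies to the columns.
\end{proof}

\subsection{The Transport Problem}

The billiard acts on a bounded function $a$ through the problem
\begin{equation}\label{problem}
\begin{cases}
\partial_tb+v(\theta)\cdot\nabla_xb=0&\text{in }(0,\infty)\times X,\\
b(t,x,\beta)=\sum_\alpha p(\alpha,\beta)\,b(t,x,\alpha)&\text{on }(0,\infty)\times\Gamma_+,\\
b(0)=a .
\end{cases}
\end{equation}
Solutions are understood to be bounded and weak-$*$ continuous in $t$. For regular values $E$ in the range of $f$, put
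\[
\langle a\rangle(E)=\frac{\int_\Omega\int_{\{f=E\}}a\,|v|^{-1}dS(\theta)\,dx}{|\Omega|\int_{\{f=E\}}|v|^{-1}dS(\theta)} ,
\]
and put $\langle a\rangle=0$ at the finitely many critical values. Then $\langle a\rangle\circ f$ is the orthogonal projection of $a$ onto the functions of $f$ in $L^2(X)$.

\begin{lemma}\label{ergodic}
Problem \eqref{problem} has at most one solution. If $b$ is a solution, then $T^{-1}\int_0^Tb(t)\,dt\to\langle a\rangle\circ f$ weak-$*$ as $T\to\infty$.
\end{lemma}
\begin{proof}
Apply \eqref{balance} to $|b|^2$. Jensen's inequality, \eqref{transport} and Lemma \ref{cauchy} show that $\int_X|b(t)|^2$ does not increase, which gives uniqueness. In the same way, $\int_Xb(t)F(f)$ is constant for bounded $F$.

Take a weak-$*$ limit point $b_\infty$ of the time averages, together with their boundary values. Green's formula and the reflection law pass to the limit, the latter by \eqref{transport}. So $b_\infty$ is a stationary solution, and it is enough to show that it is a function of $f$. By \eqref{transport} and \eqref{balance},
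\[
\int_{\Gamma_+}\sum_\alpha p(\alpha,\beta)|b_\infty(x,\alpha)-b_\infty(x,\beta)|^2d\sigma=\int_{\Gamma_-}|b_\infty|^2d\sigma-\int_{\Gamma_+}|b_\infty|^2d\sigma=0 .
\]
Since $p>0$, the function $b_\infty$ is constant on a.e.\ class. For fixed $x$ and $E$, its value on $(\theta+\R\nu)\cap\{f=E\}$ is a function of $\theta\in\T^d$ that is invariant under an ergodic linear flow. Thus $b_\infty=\gamma(x,f(\theta))$ on $\Gamma_\pm$, for some function $\gamma$.

Fix $E$ outside a null set, and let $\mu=\gamma(\cdot,E)\,\nu\,dS$. For a.e.\ $\theta$ of energy $E$, Green's formula says that $v\cdot\nabla_x(1_\Omega b_\infty)=v\cdot\mu$ in $\R^d$. Taking Fourier transforms in $x$, we get $v\cdot\hat\mu(\eta)=0$ whenever $v\cdot\eta=0$. By Lemma \ref{nondeg}, the directions of $v$ on the level set contain an open set. Hence $\eta\wedge\hat\mu(\eta)=0$ on an open set, and by analyticity everywhere. It follows that the transform of $1_\Omega b_\infty(\cdot,\theta)$, a fixed multiple of $v\cdot\hat\mu/v\cdot\eta$, is the same for a.e.\ $\theta$ of energy $E$. This common function of $x$ has zero derivative in $\Omega$ along a spanning set of directions. It is constant because $\Omega$ is connected.
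\end{proof}

\section{Closed Chains}\label{sec:chains}

A \textit{chain} is a string $x_0,\theta_1,x_1,\dots,\theta_m,x_m$ with $m\ge1$, $x_i\in\Sigma$ and $\theta_j\in\R^d$, such that
\begin{equation}\label{chain}
f(\theta_j)=E,\qquad x_j-x_{j-1}=s_jv_j,\qquad \theta_{i+1}-\theta_i=\lambda_i\nu_i,\qquad s_j\ne0,\quad\lambda_i\ne0 .
\end{equation}
Here $v_j=v(\theta_j)$ and $\nu_i=\nu(x_i)$, and we require $v_j$ to be transversal to $\Sigma$ at $x_{j-1}$ and $x_j$. The numbers $s_j$ may have either sign, so a chain read backwards is again a chain. We call the $x_i$ \textit{mirrors} and the $\theta_j$ \textit{momenta}. This section proves the following result.

\begin{theorem}\label{closed}
Assume \textbf{\upshape H1} and \textbf{\upshape H2}. For a.e.\ $(x_0,\theta_1)\in\Sigma\times\R^d$, no chain starting with $x_0,\theta_1$ has $x_m=x_0$.
\end{theorem}

\subsection{Formal Chains}

By transversality, the chains of length $m$ form a second countable manifold of dimension $2d-1$. Each pair $(x_{j-1},\theta_j)$ or $(x_j,\theta_j)$ is a local chart on it. Suppose that the theorem fails. Then the set $\{x_m=x_0\}$ has a density point at which all the $\theta_j$ are regular and the curvature at all the $x_i$ is nonzero. At this point $x_m$ and $x_0$ have the same Taylor series. From now on, every function is replaced by its Taylor series there.

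Let $\K$ be the algebraic closure of the fraction field of the complex formal power series. A bar over a subfield denotes its algebraic closure. A \textit{derivation} of $\K$ means a $\K$-linear combination of the $2d-1$ partial derivatives. Their common constants form the field $\C$.

Choose orthogonal axes in $x$-space, $x=(x',x^d)$, so that each mirror is a graph over $x'$ and each $v_j^1$ is nonzero. The line of the $j$-th chord is $\ell_j=(u_j,q_j)$, where $u_j=v_j/v_j^1$ and $q_j=x_j-x_j^1u_j$. The first entries of $u_j$ and $q_j$ are constant, and we do not count them. Both $(\ell_j,E)$ and $(x_{j-1}',x_j',E)$ are coordinate systems. Let $\partial_j$ be the derivation that changes the energy and keeps the $j$-th line fixed:
\[
\partial_j\ell_j=0,\qquad\partial_jE=1,\qquad\text{so that}\qquad \partial_jx_{j-1}=\partial_jx_j=0,\qquad\partial_j\theta_j=Y(\theta_j).
\]
We put $z_j=e^{\ii\theta_j}$, componentwise in the original axes. By regularity, $z_j$ is algebraic over $\C(u_j,E)$. Since the curvature is nonzero, the components of $\nu_i$ are linearly independent over $\C$.

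Call the mirror $x_i$ \textit{algebraic} if $\C(x_i)$ has transcendence degree $d-1$, and in that case put $L_i=\overline{\C(x_i)}$. Otherwise the degree is $d$, and we let $L_i$ consist of the elements of $\K$ killed by all the derivations that kill $x_i$. In both cases $L_i$ is algebraically closed, contains $x_i$ and $\nu_i$, and is stable under $\partial/\partial x_i'$.

We use K\"ahler differentials $\dd g$ over $\C$, and write $\cE(F)$ for the $\K$-span of the differentials of a subfield $F$. Algebraic independence over $F$ is equivalent to linear independence of the differentials modulo $\cE(F)$. We need two classical facts, valid in any field containing $\C$.

\begin{enumerate}[leftmargin=30pt]
\item[\textbf{D1.}] Suppose that a family of derivations preserves a subfield $F$, and let $C$ be their field of common constants. Then $F$ and $C$ are linearly disjoint over $F\cap C$ \cite[Ch.~II, \S1]{kolchin}.
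\item[\textbf{D2.}] If $\C\subseteq F$, $c_k\in\C$ and $\dd y+\sum_kc_k\,\dd g_k/g_k\in\cE(F)$, then $y\in\overline F$ (see \cite{ax} and \cite[Prop.~4]{rosenlicht}).
\end{enumerate}

A derivation $D$ acts on forms by $g\,\dd y\mapsto Dg\,\dd y+g\,\dd(Dy)$. A form is \textit{horizontal} if every $D$ sends it to zero. If horizontal forms are linearly dependent modulo a subspace stable under all $D$, they are dependent modulo that subspace with coefficients in $\C$. This is seen by differentiating a shortest relation.

Let $\cN_i$ be the span of the forms $\eta_g$ with $g\in L_i$, and let $\cW_j$ be the span of the $d$ components of $\omega_j$, where
\[
\eta_g=\dd g-\sum_{a<d}\frac{\partial g}{\partial x_i^a}\,\dd x_i^a,\qquad \omega_j=\dd\theta_j+\ii\,\frac{\dd z_j}{z_j}.
\]
All these forms vanish when paired with derivations, and $\cN_i=0$ for an algebraic mirror. The components of $\omega_j$ are horizontal. A derivation $D$ sends $\eta_g$ to $\sum_a(Dx_i^a)\,\eta_{\partial g/\partial x_i^a}$. Therefore $\cN_i$ is stable, and a horizontal element of $\cN_i$ is a combination of the $\eta_g$ with coefficients in $L_i$.

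An \textit{interval} $I$ is a list of at least two consecutive terms of the chain. Its field $K_I$ is the algebraic closure of the field generated by the $L_i$ of its mirrors and the $\theta_j,z_j$ of its momenta. Let $\cN_I$ be the sum of the corresponding spaces $\cN_i$ and $\cW_j$. We call $I$ \textit{free} if this sum is direct and each $\cW_j$ has dimension $d$. We will show that all intervals are free.

\begin{lemma}\label{intervals}
\begin{enumerate}[label=(\alph*)]
\item If $y$ is a coordinate system with entries in $K_I$, then $\cE(K_I)=\cN_I\oplus\operatorname{span}(\dd y)$, and the derivations $\partial/\partial y^a$ preserve $K_I$.
\item If $I$ is free, the following are algebraically independent over $\C$: the fields $L_i$ of its mirrors, the energy $E$, the components of any one of its momenta, the $\lambda_i$ of its inner mirrors, and the $u_j$ of the momenta at its ends.
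\item Every interval $x_{j-1},\theta_j,x_j$ is free.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Start with the coordinates given by an adjacent mirror and momentum. Modulo $\cN_I$ we have $\nu_i\cdot\dd x_i=0$ and $v_j\cdot\dd\theta_j=\dd E$. By transversality, differentiating \eqref{chain} determines $\dd s_j$ and $\dd\lambda_i$ one after another along $I$. So for $g\in K_I$, the form $\dd g$ is congruent modulo $\cN_I$ to a combination of the $\dd y^a$ with coefficients in $K_I$. Pairing with $\partial/\partial y^a$ shows that these coefficients are the partial derivatives of $g$, and that the sum is direct. The statement passes to other coordinates in $K_I$ by the chain rule.

(b) The listed objects generate $K_I$ up to algebraic closure. Let $r$ be the number of momenta in $I$. Modulo $\bigoplus\cN_i$, each field $L_i$ contributes the $d-1$ forms $\dd x_i'$. The list then gives
\[
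(d-1)(r+1)+1+d+(r-1)=rd+2d-1
\]
forms. By (a), this is the dimension of $\cE(K_I)/\bigoplus\cN_i$, so they are independent.

(c) Apply \textbf{D1} to the derivations $\partial/\partial x_j'$ in the coordinates $(x_{j-1}',x_j',E)$. It shows that $L_{j-1}$ and $L_j$ are independent, so $\cN_{j-1}\cap\cN_j=0$. If the interval is not free, then $c\cdot\omega_j\in\cN_{j-1}+\cN_j$ for some nonzero $c\in\C^d$. By \textbf{D2}, $c\cdot\theta_j$ is algebraic over $L_{j-1}L_j$. Applying $\partial_j$ gives $c\cdot Y=0$, against Lemma \ref{nondeg}.
\end{proof}

\subsection{Adding a Momentum}

\begin{lemma}\label{momentum}
If a free interval $I$ ends with $\theta_m,x_m$, it remains free when the next momentum $\theta_{m+1}$ is added.
\end{lemma}
\begin{proof}
Suppose not. Then $c\cdot\omega_{m+1}\in\cN_I$ for some nonzero $c\in\C^d$, and \textbf{D2} gives $c\cdot\theta_{m+1}\in K_I$. Since $c\cdot\nu_m\ne0$, we get $\lambda_m\in K_I$. So the gradient $g=\partial\lambda_m/\partial\theta_m$, taken at fixed $x_m$, has entries in $K_I$. Differentiating $f(\theta_m+\lambda_m\nu_m)=f(\theta_m)$ gives
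\begin{equation}\label{gradient}
v_{m+1}+(v_{m+1}\cdot\nu_m)\,g=v_m .
\end{equation}
As $v_m\cdot\nu_m\neq0$, this determines $v_{m+1}\cdot\nu_m$ and then $v_{m+1}$. Hence $\theta_{m+1}$ and $z_{m+1}$ have all their entries in $K_I$, and $\cW_{m+1}\subseteq\cN_I$ by Lemma \ref{intervals}(a).

The space $\cN_I$ is a direct sum of stable subspaces, so the components of a horizontal form in it are horizontal. Therefore
\begin{equation}\label{split}
\omega_{m+1}-\omega_m=\sum_jQ_j\omega_j+\sum_i\zeta_i ,
\end{equation}
where the $Q_j$ are complex matrices and $\zeta_i$ is a vector of forms defined over $L_i$. The indices run over $I$. Let $L$ be the field generated by the $L_i$, and put $y=\lambda_m\nu_m$. By \textbf{D2}, the vector $G=y-\sum_jQ_j\theta_j$ has entries in $\overline L$. Using \eqref{chain}, we obtain
\[
\lambda_m\nu_m=G+M_m\theta_m-\sum_{i<m}\lambda_iM_i\nu_i,\qquad M_i=\sum_{j\le i}Q_j ,
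\]
where the sum is over the inner mirrors of $I$. By Lemma \ref{intervals}(b), $\theta_m$ and these $\lambda_i$ are independent over $L$. Taking the wedge product with $\nu_m$, we see that the columns of $M_m$ and the vectors $M_i\nu_i$ are parallel to $\nu_m$. The direction of $\nu_m$ is nonconstant and $L_i\cap L_m=\C$, so they all vanish. Thus every $M_i$, and every $Q_j$, is zero.

Now \eqref{split} reads $\dd y+\ii\,\dd w/w=\sum_i\zeta_i$, where $w=z_{m+1}/z_m$. Both $y$ and $w$ are algebraic over $L$. Write $L=L'L_m$, with $L'$ generated by the other mirrors. Take an embedding $g\mapsto\tilde g$ of $\overline L$ in a larger field that fixes $L_m$ and sends $L'$ to a copy $\tilde L'$ independent of $L$. It fixes $\zeta_m$, so
\[
\dd(y-\tilde y)+\ii\,\frac{\dd w}{w}-\ii\,\frac{\dd\tilde w}{\tilde w}\equiv0\pmod{\cE(L'\tilde L')}.
\]
By \textbf{D2}, $(\lambda_m-\tilde\lambda_m)\nu_m$ is algebraic over $L'\tilde L'$. The direction of $\nu_m$ is not. Hence $\lambda_m=\tilde\lambda_m$, which forces $\lambda_m\in L_m$.

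The gradient in \eqref{gradient} therefore vanishes, and $v_{m+1}=v_m$. Differentiating $f(\theta_m+y)=f(\theta_m)$ in $x_m'$ gives $v_m\cdot\partial y/\partial x_m^a=0$. The components of $v_m$ are linearly independent over $L_m$, so $y$ is constant. Since $\lambda_m\ne0$, the direction of $\nu_m$ is then constant, a contradiction.
\end{proof}

\subsection{Adding a Mirror}

Nonalgebraic mirrors need a different argument. A line that is nearly tangent to a curved mirror meets it in two points. We will see that a relation between the first and the last mirror would survive the exchange of these two points, although they are algebraically independent. The tangency need not occur in $\Omega$, and we reach it by embedding our fields in a field of power series.

\begin{lemma}\label{mirror}
Let $I$ be an interval $x_0,\theta_1,\dots,\theta_m,x_m$ with $m\ge2$. If its proper subintervals are free, then $I$ is free.
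\end{lemma}
\begin{proof}
If $x_0$ is algebraic, then $\cN_0=0$ and there is nothing to prove. Assume that it is not. Let $K\subset K^+$ be the fields of the intervals $\theta_1,\dots,\theta_m$ and $x_0,\dots,\theta_m$. Both are stable under $\partial_m$. We claim that
\begin{equation}\label{claim}
g\in K^+,\quad\partial_mg=0\quad\Longrightarrow\quad g\in K .
\end{equation}
This is enough. Indeed $\partial_m$ kills $L_m$, so \textbf{D1} and \eqref{claim} give $\cN_m\cap\cE(K^+)\subseteq\cN_m\cap\cE(K)$. The last space is zero because $\theta_1,\dots,x_m$ is free. We prove the claim in four steps.

\smallskip
\textit{Step 1. Secants.} Write $x=x_0=(x',\gamma)$, $\ell=\ell_1=(u,q)$, $u=(u',u^d)$ and $N=(-\nabla\gamma,1)$. The entries $u^2,\dots,u^d$ are independent over $L_0$. On the field $\Bbbk_0=L_0(u')$ consider the derivation $\Delta=u'\cdot\partial/\partial x'$. Since the mirror is curved, $c=\Delta^2\gamma\ne0$. With a new variable $\tau$, put
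\[
j_\pm(g)=e^{\pm\tau\Delta}g\quad(g\in\Bbbk_0),\qquad j_\pm(u^d)=\frac{j_+\gamma-j_-\gamma}{2\tau}.
\]
The series $j_\pm(u^d-\Delta\gamma)=\mp c\tau+\cdots$ has order one, so it is transcendental over $j_\pm\Bbbk_0$. Thus $j_\pm$ are embeddings of $L_0(\ell)=\Bbbk_0(u^d)$ in $\Bbbk_0((\tau))$. Both send $\ell$ to the same line $j\ell$, the secant through $j_+x$ and $j_-x$. Its coordinates lie in $\Bbbk_0[[\tau^2]]$.

The secant passes through the midpoint $(x',\gamma+c\tau^2/2+\cdots)$. So every derivation $D$ in the variables $(x',u',\tau^2)$ satisfies
\begin{equation}\label{fold}
N\cdot\bigl(D(jq)+x^1D(ju)\bigr)=\tfrac c2\,D(\tau^2)\qquad\text{at }\tau=0 .
\end{equation}
The Jacobian of $j\ell$ in these variables is invertible at $\tau=0$. In fact, if $D(j\ell)=0$ there, then $D(\tau^2)=0$, $Du'=0$ and $Dx'=u'Dx^1$, and finally $0=D(ju^d)=c\,Dx^1$.

Let $\ell^0=(u^0,q^0)$ be the tangent line obtained at $\tau=0$. Its differentials have rank $2d-3$ on the derivations in $(x',u')$. Their span also contains $N\cdot(\dd q^0+x^1\dd u^0)=N\cdot\dd x$. This form vanishes on those derivations, and it is nonzero because the mirror is not algebraic. Hence the $2d-2$ coordinates of $\ell^0$ are algebraically independent.

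\smallskip
\textit{Step 2. Even series.} Let $\cB$ be a transcendence basis of $K$ over $\C(\ell)$. We have $\cE(L_0(\ell))=\cN_0\oplus\operatorname{span}(\dd\ell)$, and $x_0,\dots,\theta_m$ is free. So $\cB$ is independent over $L_0(\ell)$. Let $\Bbbk=\overline{\Bbbk_0(\cB)}$, and let $\mathcal P=\bigcup_r\Bbbk((\tau^{1/r}))$ be the algebraically closed field of Puiseux series. Extend $j_+$ by the identity on $\cB$, and then to an embedding $j:K^+\to\mathcal P$. Let $\iota$ be the automorphism $\tau^r\mapsto e^{\ii\pi r}\tau^r$ of $\mathcal P$, so that $\iota j_+=j_-$.

By Step 1, the nonzero elements of $j\C(\ell,\cB)$ have order zero. The same then holds for its algebraic closure $jK$. The map $\iota$ fixes $j\C(\ell,\cB)$, so it preserves $jK$. For $g\in K$, the difference $\iota jg-jg$ lies in $jK$ and has positive order, so it vanishes. Thus $jK\subseteq\Bbbk[[\tau^2]]$. Taking the constant term gives an embedding $g\mapsto g^0$ of $K$ in $\Bbbk$, whose image is independent of $\Bbbk_0$ over $\C(\ell^0)$.

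We also have the converse statement
\begin{equation}\label{even}
g\in K^+,\quad\iota jg=jg\quad\Longrightarrow\quad g\in K .
\end{equation}
To see it, use $x'\pm\tau u'$ as coordinates on $\Bbbk_0((\tau))$. By \textbf{D1}, the fields $j_+L_0$ and $j_-L_0$ are independent over $\C$. They remain independent over $\C(j\ell)$. Indeed, a subfield of $L_0$ that contains $x$ and has transcendence degree $r$ contributes $r-d+1$ over $\C(j\ell)$, and its two copies together contribute $2r-(2d-2)$. As $\cB$ is independent over $\Bbbk_0((\tau))$, the fields $jK^+$ and $\iota jK^+$ are independent over $jK$. Their intersection is therefore $jK$.

\smallskip
\textit{Step 3. The derivation.} By the Jacobian computation, there is a derivation $\hat\partial$ in the variables $(x',u',\tau^2)$, with coefficients in $\Bbbk[[\tau^2]]$, such that $\hat\partial(j\ell)=j(\partial_m\ell)$. Set $\hat\partial g=j(\partial_mg)$ for $g\in\cB$. This defines a derivation $\Bbbk\to\Bbbk[[\tau^2]]$ and a value $\hat\partial(\tau^2)$. They extend termwise to a derivation of $\mathcal P$ that commutes with $\iota$.

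We have $\hat\partial j=j\partial_m$. On $\C(\ell,\cB)$ this holds by construction. On $x$, both sides are determined by differentiating $x=q+x^1u$ and using that $x$ moves along the mirror. The chain rule gives the identity on $L_0$, and it extends to the algebraic closure $K^+$.

Suppose that $\hat\partial(\tau^2)$ has a nonzero constant term. Then $\hat\partial$ sends a series of order $r\ne0$ to a series of order exactly $r-2$. So its nonzero constants have order zero. If $\partial_mg=0$, then $jg$ is a constant, and $\iota jg-jg$ is a constant of positive order. It must vanish, and \eqref{even} proves \eqref{claim}.

\smallskip
\textit{Step 4. Changing the energy breaks the tangency.} For a derivation $D$ that preserves $K$, put
\[
\xi(D)=N\cdot\bigl((Dq)^0+x^1(Du)^0\bigr)\in\Bbbk .
\]
By \eqref{fold}, it remains to show that $\xi(\partial_m)\ne0$. For $1\le i<m$, let $K_i$ be the field of $\theta_1,\dots,x_i$. Let $w_i$ be the vector with entries $\xi(\partial/\partial\theta_i^a)$, the derivatives being taken at fixed $x_i$. Its entries lie in $F_i=\Bbbk_0K_i^0$, and $\xi(D)=w_i\cdot(D\theta_i)^0$ whenever $Dx_i=0$.

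First, $w_1\ne0$. The derivation with $Dx_1=0$, $DE=0$, $Du'=0$ and $Du^d=1$ has $\xi(D)=x^1-(x_1^1)^0$. If this vanished, we would have $(x_1)^0=x$, since both points lie on $\ell^0$. Then $x_1$ would have transcendence degree $d$, and by Step 2 it would be algebraic over $\C(\ell)$. This is impossible. In $\overline{\C(\ell)}$ the transcendence degree of a tuple equals its Jacobian rank, which for $x_1$ is $d-1$.

Now suppose that $w_i\ne0$. The derivation $\partial_{i+1}$ kills $x_i$. With $Y=Y(\theta_{i+1})$, the relations \eqref{chain} give
\[
\partial_{i+1}\theta_i=Y+\frac{1-v_i\cdot Y}{v_i\cdot\nu_i}\,\nu_i .
\]
So $\xi(\partial_{i+1})$ is an affine function of $Y^0$ with coefficients in $F_i$. These are not all zero: if the constant term vanishes, then $w_i\cdot\nu_i^0=0$ and the linear part is $w_i$. By Lemma \ref{intervals}(b) and Step 2, $z_{i+1}^0$ is independent of $F_i$ over $\C(E^0)$. Hence $\overline{\C(z_{i+1}^0)}$ and $\overline{F_i}$ are linearly disjoint over $\overline{\C(E^0)}$, and Lemma \ref{nondeg} gives $\xi(\partial_{i+1})\ne0$. If $i+1<m$, this implies $w_{i+1}\ne0$, because $\partial_{i+1}$ also kills $x_{i+1}$. By induction, $\xi(\partial_m)\ne0$.
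\end{proof}

\begin{proof}[Proof of Theorem \ref{closed}]
All intervals are free, by induction on their length. Lemma \ref{intervals}(c) covers the triples $x_{j-1},\theta_j,x_j$ and their subintervals. Any other interval either has a momentum at one end or has mirrors at both ends. In the first case Lemma \ref{momentum} applies, after reversing the chain if necessary. In the second, Lemma \ref{mirror} applies. By Lemma \ref{intervals}(b), the series $x_0$ and $x_m$ generate independent fields. This contradicts $x_m=x_0$.
\end{proof}

\section{Reflection on a Half-Space}\label{sec:half}

Fix a unit vector $\nu$ with rationally independent components. To treat all translates of the grid at once, we work in $L^2(\R^d)$, with the unitary transform $\hat g(\theta)=(2\pi)^{-d/2}\int g(w)e^{\ii w\cdot\theta}dw$. The operator $g\mapsto\sum_kf_kg(\cdot-k)$ becomes multiplication by $f$, and we denote it by $f$. Let $P$ be the projection onto the functions supported in $\{w\cdot\nu>0\}$, and put $W=PfP$. Let $\mathcal H_\pm$ consist of the $g$ with $\hat g$ supported in $\{\pm v\cdot\nu>0\}$.

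\begin{lemma}\label{wave}
The strong limits $V_\pm=\lim_{s\to\pm\infty}e^{-\ii sW}Pe^{\ii sf}$ exist. They are isometric on $\mathcal H_\pm$, vanish on $\mathcal H_\mp$, and satisfy $WV_\pm=V_\pm f$. If $\hat g\in C_c^\infty(\{\pm v\cdot\nu>0\})$ and $g_y=g(\cdot-y\nu)$, then $\|V_\pm g_y-g_y\|\to0$ as $y\to+\infty$.
\end{lemma}
\begin{proof}
Take such a $g$, and let $\pm s\ge0$ and $y\ge0$. Integration by parts along $\nu$ gives
\[
\|(1-P)e^{\ii sf}g_y\|=O\bigl((1+|s|+y)^{-2}\bigr),\qquad \|Pe^{-\ii sf}g\|=O\bigl((1+|s|)^{-2}\bigr).
\]
The derivative of $e^{-\ii sW}Pe^{\ii sf}$ is $\ii e^{-\ii sW}Pf(1-P)e^{\ii sf}$. All the assertions follow by integrating in $s$ and by density.
\end{proof}

Write $\theta=\xi+\lambda\nu$ with $\xi\perp\nu$. The map $g\mapsto\hat g/|v\cdot\nu|^{1/2}$ identifies $\mathcal H_-$ with the direct integral, for the measure $d\xi\,dE$, of the $\ell^2$ spaces of incoming channels. It does the same for $\mathcal H_+$ and the outgoing channels. The next proof uses the factorization behind Rosenblum's diagonalization of self-adjoint Toeplitz operators \cite{rosenblum,sy}.

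\begin{lemma}\label{scatter}
We have $V_+^*=\sS V_-^*$, where $\sS:\mathcal H_-\to\mathcal H_+$ acts on each class by a unitary matrix with $|\sS_{\beta\alpha}|^2=p(\alpha,\beta)$.
\end{lemma}
\begin{proof}
Fix $\xi$. Then $W$ is the Toeplitz operator with symbol $\phi(\lambda)=f(\xi+\lambda\nu)$ on the Hardy space of the upper half-plane. For nonreal $z$, put
\[
J_z(w)=\frac1{2\pi\ii}\int_\R\Bigl(\frac1{s-w}-\frac s{1+s^2}\Bigr)\log(\phi(s)-z)\,ds .
\]
Let $G_z=e^{J_z}$ in the upper half-plane and $F_z=e^{-J_z}$ in the lower one. The function $\log(\phi-z)$ is an absolutely convergent series of exponentials. So $G_z^{\pm1}$ and $F_z^{\pm1}$ are bounded in their half-planes and continuous up to $\R$, where $F_zG_z=\phi-z$. This identity continues both to entire functions. Moreover $F_{\bar z}=G_z^\#$, where $G^\#(w)=\overline{G(\bar w)}$.

Let $z=E+\ii\varepsilon$ with $\varepsilon\downarrow0$, where the real roots of $\phi=E$ are simple. The function $\phi-E$ has exponential type and is bounded on $\R$, so $\log|\phi-E|\in L^1(ds/(1+s^2))$. Thus $J_z$ converges off $\R$ and in $L^1_{\rm loc}(\C)$. By subharmonicity, $\log|F_z|$ and $\log|G_z|$ are locally bounded above. So $F_z$ and $G_z$ converge locally uniformly to entire functions $F$ and $G$, with
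\[
FG=F^\#G^\#=\phi-E,\qquad \fm=F^\#/G=F/G^\# .
\]
The root of $\phi=z$ near $\beta$ lies in the upper half-plane, and the root near $\alpha$ lies in the lower one. Hence $F(\beta)=0$ and $G(\alpha)=0$. It follows that
\begin{equation}\label{residues}
r_\alpha=\frac{|F(\alpha)|^2}{|\phi'(\alpha)|},\qquad r_\beta=\frac{|G(\beta)|^2}{|\phi'(\beta)|}.
\end{equation}

The functions $k_u(\lambda)=1/(\lambda-u)$ with $\Im u<0$ span a dense subspace of the Hardy space. Since $P(F_zk_u)=F_z(u)k_u$, we have $(W-z)^{-1}k_u=k_u/(F_z(u)G_z)$. Now $V_\pm^*k_u$ is the weak limit of $e^{-\ii s\phi}e^{\ii sW}k_u$ as $s\to\pm\infty$, hence also of its Abel means. At a.e.\ $\lambda$, the Abel mean with parameter $\varepsilon$ equals
\[
(\phi(\lambda)-z)\bigl((W-z)^{-1}k_u\bigr)(\lambda)=\frac{F_z(\lambda)}{(\lambda-u)F_z(u)},\qquad z=\phi(\lambda)\mp\ii\varepsilon .
\]
Let $\varepsilon\to0$ and divide by $|\phi'|^{1/2}$. By \eqref{residues}, the components of $V_-^*k_u$ and $V_+^*k_u$ are
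\[
\frac{\sqrt{r_\alpha}}{(\alpha-u)F(u)}\qquad\text{and}\qquad\frac{\sqrt{r_\beta}}{(\beta-u)G^\#(u)},
\]
up to factors of modulus one that do not depend on $u$. By \eqref{partial} with $w=u$ and $w'=\beta$, the unitary matrix $-C$ of Lemma \ref{cauchy} sends the first vector to the second.
\end{proof}

\section{Evolution of the Symbols}\label{sec:evolution}

For $a\in C(\overline X)$ and $t\ge0$, let
\[
B^a(t)=e^{\ii tH_n/h}\Op_n(a)e^{-\ii tH_n/h}.
\]
The map $a\mapsto B^a(t)$ is linear and positive, and it sends $1$ to $I$. The limits below are taken along a subsequence of an arbitrary subsequence of the indices $n$. It is chosen for countably many $a$ and test functions, and by density it works for all of them.

\subsection{Limits in the Interior}

Let $\Psi_j$ be weights that vanish unless $j$ is far enough from the complement of $\Lambda_n$, in terms of $k$ and the degree of $f$. Summation by parts in $h\partial_tB^a=\ii[H_n,B^a]$ gives
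\begin{equation}\label{heis}
h\frac d{dt}\sum_j\Psi_jB^a_{j+k,j}=\ii\sum_lf_l\sum_j(\Psi_j-\Psi_{j-l})B^a_{j+k-l,j}.
\end{equation}

\begin{lemma}\label{interior}
Along a subsequence, $h^d\tr(B^a(t)C_n)\to\int_Xb^a(t)c$ for all $t\ge0$ and all bounded $\{C_n\}_n\GLT c$. The function $b^a$ is bounded and weak-$*$ continuous in $t$. It satisfies $\partial_tb^a+v\cdot\nabla_xb^a=0$ and $b^a(0)=a$. The map $a\mapsto b^a$ is linear and positive, and $b^1=1$.
\end{lemma}
\begin{proof}
Take $C_n=D_n^\Omega(\chi)T_n^\Omega(e^{-\ii k\cdot\theta})$ with $\chi\in C_c^\infty(\Omega)$. The normalized trace is $h^d\sum_j\chi(hj)B^a_{j+k,j}$, which is uniformly Lipschitz in $t$ by \eqref{heis}. The Arzel\`a--Ascoli theorem gives convergence, and \eqref{trace} extends it to all $C_n$. For $a,c\ge0$ and $C_n=\Op_n(c)$, the limit lies between $0$ and $\|a\|_\infty\int c$. This yields $b^a$ and its positivity. Since $\ii\sum_lf_l\,l\,b_{k-l}=(vb)_k$, the limit of \eqref{heis} is the $k$-th Fourier coefficient of the transport equation.
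\end{proof}

\subsection{Limits at the Boundary}

By Lemma \ref{equi}, along a further subsequence there are functions $\rho^a_k$, bounded by $\|a\|_\infty$, such that
\begin{equation}\label{rho}
h^{d-1}\int\sum_j\Psi(t,hj,y_j)B^a(t)_{j+k,j}\,dt\longrightarrow\int\!\int_\Sigma\int_\R\Psi\,\rho^a_k(t,x,y)\,dy\,dS\,dt
\end{equation}
for all $\Psi\in C_c((0,\infty)\times\mathcal U\times\R)$. At $x\in\Sigma$, we use the objects of Section \ref{sec:half} with $\nu=\nu(x)$.

\begin{lemma}\label{boundary}
For a.e.\ $(t,x)$, the formula
\[
\langle\bB^ag,g'\rangle=\sum_k\int\rho_k^a(t,x,w\cdot\nu)\,g(w)\,\overline{g'(w+k)}\,dw
\]
defines a bounded operator on $L^2(\R^d)$ that commutes with $W$. The map $a\mapsto\bB^a$ is linear and positive, and $\bB^1=P$.
\end{lemma}
\begin{proof}
On the coset $w+\Z^d$, the operator $\bB^a$ has the matrix $[\rho^a_{k-k'}(t,x,y+k'\cdot\nu)]_{k,k'}$, where $y=w\cdot\nu$. By \eqref{depth}, this is the limit of $[B^a_{j+k,j+k'}]_{k,k'}$ in the sense of \eqref{rho}. Positivity and norm bounds pass to such limits.

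By \eqref{depth} and Lemma \ref{equi}, the conditions $j+k\in\Lambda_n$ and $y_j+k\cdot\nu(hj)>0$ agree for all but $o(h^{1-d})$ indices in the support of a test function. Lemma \ref{equi} also allows us to multiply a test function by the indicator of the second condition. This gives $\bB^1=P$. It also shows that the entries of $[H_n,B^a]$, which are finite sums, converge to those of $[W,\bB^a]$. But $[H_n,B^a]=-\ii h\partial_tB^a$ tends to zero against smooth test functions.
\end{proof}

The operators $M^a_\pm=V_\pm^*\bB^aV_\pm$ on $\mathcal H_\pm$ commute with $f$ and with translations along $\nu^\perp$. So they act on each class by a matrix. By Lemmas \ref{wave} and \ref{scatter},
\begin{equation}\label{conj}
M_\pm^1=I,\qquad M_+^a=\sS M_-^a\sS^* .
\end{equation}
All the operators involved are weakly measurable in $(t,x)$. They also commute with multiplication by $e^{2\pi\ii q\cdot w}$ for $q\in\Z^d$, which shifts $\theta$ by $2\pi q$. Hence the matrix entries are measurable functions of $t$, $x$ and a pair of channels in $\T^d$.

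\begin{lemma}\label{diagonal}
The diagonal entries of $M^a_\pm$ are the boundary values of $b^a$ on $\Gamma_\pm$.
\end{lemma}
\begin{proof}
Denote the diagonal entries by $\mu(t,x,\theta)$, and omit the index $a$. Choose a smooth nondecreasing $\zeta$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put
\[
\rho_k^R=\int\rho_k(t,x,y)\,\zeta'(y/R)\,\frac{dy}R .
\]
We first show that $\rho_k^R\to\mu_k$ as $R\to\infty$, for a.e.\ $(t,x)$. A fixed shift of $y$ changes the average by $O(1/R)$. So a limit point of $(\rho^R_k)_k$ defines a Laurent matrix that is a limit of averages of the matrices in Lemma \ref{boundary}. It is therefore the sequence of Fourier coefficients of a bounded function $\rho^\infty$.

Let $\hat g$ be smooth and supported in a ball on which $v\cdot\nu\ne0$. The ball contains at most one channel of each class. By Lemma \ref{wave}, $\langle\bB g_y,g_y\rangle\to\int\mu|\hat g|^2$ as $y\to+\infty$. Averaging the definition of $\bB$ over $y$ shows that this limit is also $\int\rho^\infty|\hat g|^2$. Thus $\rho^\infty=\mu$.

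Now use \eqref{heis} with $\Psi_j=\chi(t,hj)\zeta(y_j/R)$, where $\chi\in C_c^\infty((0,\infty)\times\mathcal U)$ and $R$ is large. Multiply by $h^{d-1}$, integrate in $t$, and let $n\to\infty$. We get
\[
\int\!\int_\Omega\bigl(b_k\partial_t\chi+(vb)_k\cdot\nabla\chi\bigr)
+\ii\sum_lf_l\int\!\int_\Sigma\chi\int_\R\Bigl(\zeta\bigl(\tfrac yR\bigr)-\zeta\bigl(\tfrac{y-l\cdot\nu}R\bigr)\Bigr)\rho_{k-l}\,dy=0 .
\]
As $R\to\infty$, the second term tends to $\int\!\int_\Sigma\chi\,((v\cdot\nu)\mu)_k$. This is Green's formula for $b$ with boundary value $\mu$.
\end{proof}

\subsection{Absence of Interference}

If $M_-^a$ is diagonal, then \eqref{conj} gives the reflection law in \eqref{problem}. Its off-diagonal entries measure the interference between incoming channels. We remove them by the principle that mutually singular measures do not interfere, which Miller used for waves at interfaces \cite{miller}.

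\begin{theorem}\label{egorov}
Assume \textbf{\upshape H1} and \textbf{\upshape H2}, and let $a\in C(\overline X)$. Then \eqref{problem} has a unique solution $b$. For all bounded sequences $\{A_n\}_n\GLT a$ and $\{C_n\}_n\GLT c$, and all $t\ge0$,
\[
h^d\tr\bigl(e^{\ii tH_n/h}A_ne^{-\ii tH_n/h}C_n\bigr)\longrightarrow\int_Xb(t)\,c .
\]
\end{theorem}
\begin{proof}
By \eqref{trace} we may take $A_n=\Op_n(a)$. By Lemma \ref{ergodic}, it is enough to show that each subsequential limit $b^a$ obeys the reflection law.

\smallskip
\textit{Step 1. Measures.} Positivity gives probability measures $\kappa(t,x,\theta;\cdot)$ on $\overline X$ such that $b^a=\int a\,d\kappa$. They are constant along free trajectories, and they are Dirac masses at time zero. On a.e.\ class, the positive maps $a\mapsto M^a_\pm$ likewise give positive matrix-valued measures $M_\pm(\cdot)$ on $\overline X$. They satisfy $M_+(\cdot)=\sS M_-(\cdot)\sS^*$. By Lemma \ref{diagonal}, their diagonal entries are the boundary values of $\kappa$.

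Let $\An(t,x,\theta)$ be the set of \textit{ancestors} of $(x,\theta)$ at time $t$. These are the initial states from which a billiard trajectory with finitely many reflections reaches $(x,\theta)$ at that time. The set is countable and is given by countably many measurable branches. It is constant along free trajectories. All the outgoing channels of a class have the same ancestor set
\[
\mathcal A=\bigcup_\alpha\An(t,x,\alpha).
\]

\smallskip
\textit{Step 2. The measure $\kappa$ is concentrated on the ancestors.} Let $u=1-\kappa(\An)$. This function is nonnegative, is constant along free trajectories, and vanishes at time zero. On each class put $N_\pm=M_\pm(\overline X\setminus\mathcal A)$. Then
\[
u(t,x,\beta)=(N_+)_{\beta\beta},\qquad (N_-)_{\alpha\alpha}\le u(t,x,\alpha).
\]
Apply \eqref{transport} to $F=|(\sS N_-^{1/2})_{\beta\alpha}|^2$. It gives
\[
\int_{\Gamma_+}u\,d\sigma=\int_{\Gamma_-}(N_-)_{\alpha\alpha}\,d\sigma\le\int_{\Gamma_-}u\,d\sigma .
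\]
By \eqref{balance}, $u=0$ a.e.\ in the interior, and hence a.e.\ on the boundary.

\smallskip
\textit{Step 3. Distinct incoming channels have no common ancestor.} Suppose that $\alpha\ne\alpha'$ have one at $(t,x)$. The two trajectories agree at first, and then split at a boundary point into distinct channels of one class. Follow the first trajectory backwards from $x$ to that point, and the second one forwards to $x$. The result is a chain that starts with $(x,\alpha)$ and returns to $x$. By Theorem \ref{closed}, this happens only for a null set of classes.

So for a.e.\ class, the measures $\kappa(t,x,\alpha;\cdot)$ are mutually singular. By positivity,
\[
|M_-(U)_{\alpha\alpha'}|^2\le\kappa(t,x,\alpha;U)\,\kappa(t,x,\alpha';U)
\]
for every Borel set $U$. Splitting $U$ into $U\cap\An(t,x,\alpha)$ and the rest, we find that the off-diagonal entries vanish. Then \eqref{conj} and Lemmas \ref{scatter} and \ref{diagonal} give $b^a(t,x,\beta)=\sum_\alpha p(\alpha,\beta)b^a(t,x,\alpha)$.
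\end{proof}

\section{Eigenvectors}\label{sec:eig}

For each $n$, choose any orthonormal eigenbasis $\psi_1,\dots,\psi_{d_n}$ of $H_n$, with eigenvalues $E_i$. The diagonal part of a matrix in this basis is
\[
\cD_n(A)=\sum_i(\psi_i^*A\psi_i)\,\psi_i\psi_i^* .
\]
It is the best approximation of $A$, in the Frobenius norm, among the matrices diagonalized by the basis.

\begin{theorem}\label{main}
Assume \textbf{\upshape H1} and \textbf{\upshape H2}. For every bounded sequence $\{A_n\}_n\GLT a$,
\[
\{\cD_n(A_n)\}_n\GLT\langle a\rangle\circ f .
\]
If moreover $a\in C(\overline X)$, then
\[
\lim_{n\to\infty}\frac1{d_n}\sum_{i=1}^{d_n}\bigl|\psi_i^*A_n\psi_i-\langle a\rangle(E_i)\bigr|^2=0 .
\]
\end{theorem}
\begin{proof}
Put $a_*=\langle a\rangle\circ f$, and suppose first that $a$ is continuous. Let $A_{n,T}$ be the average of $e^{\ii tH_n/h}A_ne^{-\ii tH_n/h}$ over $[0,T]$. It has the same diagonal part as $A_n$, so $\|\cD_n(A_n)\|_2\le\|A_{n,T}\|_2$. By Theorem \ref{egorov} and dominated convergence,
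\[
\lim_nh^d\|A_{n,T}\|_2^2=\frac2{T^2}\,\Re\int_0^T\!\int_0^t\int_Xb(s)\,\overline a\;ds\,dt .
\]
By Lemma \ref{ergodic}, the right-hand side tends to $\int_X|a_*|^2$ as $T\to\infty$. Hence
\[
\limsup_nh^d\|\cD_n(A_n)\|_2^2\le\int_X|a_*|^2 .
\]
This extends to all bounded sequences by \eqref{trace} and approximation of $a$ in $L^2$, since $\cD_n$ and $a\mapsto a_*$ are orthogonal projections.

Let $F$ be continuous. By \eqref{trace},
\[
h^d\tr\bigl(\cD_n(A_n)F(H_n)^*\bigr)=h^d\tr\bigl(A_nF(H_n)^*\bigr)\longrightarrow\int_Xa_*\,\overline{F\circ f}.
\]
Expanding the square, we obtain
\begin{equation}\label{final}
\limsup_nh^d\|\cD_n(A_n)-F(H_n)\|_2^2\le\int_X|a_*-F\circ f|^2 .
\end{equation}
The right-hand side can be made arbitrarily small, so \textbf{R2} and \textbf{R4} give the first assertion.

For continuous $a$, the function $\langle a\rangle$ is bounded and is continuous off the critical values. These values form a null set for the distribution of $f$. By \textbf{R3}, $h^d\sum_i|\langle a\rangle(E_i)-F(E_i)|^2$ tends to the right-hand side of \eqref{final}. The triangle inequality gives the second assertion.
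\end{proof}

The theorem applies to the standard finite difference Laplacian, whose symbol $f=\sum_a(2-2\cos\theta^a)$ has a nondegenerate minimum, on every domain satisfying \textbf{H2}. We record two consequences.

\begin{corollary}
Assume \textbf{\upshape H1} and \textbf{\upshape H2}.
\begin{enumerate}[label=(\alph*)]
\item For every Peano--Jordan measurable $U\subseteq\Omega$,
\[
\frac1{d_n}\sum_{i=1}^{d_n}\Bigl|\sum_{hj\in U}|\psi_i(j)|^2-\frac{|U|}{|\Omega|}\Bigr|^2\longrightarrow0 .
\]
\item If a bounded Hermitian reduced GLT sequence commutes with $H_n$ for every $n$, then its symbol is a function of $f$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), use \eqref{final} with $A_n=D_n^\Omega(1_U)$ and $F=|U|/|\Omega|$. For (b), apply Theorem \ref{main} to a common eigenbasis.
\end{proof}

\begin{remark}
The curvature assumption cannot simply be dropped. On the square, the five-point Laplacian commutes with $T_n^\Omega(\cos\theta^1)$, whose symbol is not a function of $f$. This commutation underlies the solution of the discrete Poisson problem by sine transforms. Part (b) shows that no such separation of variables by bounded Hermitian reduced GLT sequences exists on a domain satisfying \textbf{\upshape H2}.
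\end{remark}

\section{Future Work}\label{sec:future}

Theorem \ref{closed} uses the full Taylor series of the boundary and its nonzero curvature. Boundaries of finite smoothness and boundaries with flat pieces, such as the stadium, are not covered. Our proofs give no rate of convergence, and they allow $o(d_n)$ exceptional eigenvectors.

It would also be natural to treat variable coefficients and block symbols, which arise from high-order finite elements and from systems. For block symbols, the scalar factorization of Section \ref{sec:half} has to be replaced.

\begin{thebibliography}{99}\small
\bibitem{unbounded} A. Adriani, A. J. A. Schiavoni-Piazza, The $*$-algebra of unbounded GLT: construction and theoretical foundations, arXiv:2602.23879.
\bibitem{ax} J. Ax, On Schanuel's conjectures, Ann. of Math. 93 (1971), 252--268.
\bibitem{barb} G. Barbarino, A systematic approach to reduced GLT, BIT Numer. Math. 62 (2022); arXiv:2010.03492.
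\bibitem{cx} H. Cao, S. Xiang, Quantum ergodicity for Dirichlet-truncated operators on $\Z^d$, arXiv:2505.02339.
\bibitem{clark} D. N. Clark, One dimensional perturbations of restricted shifts, J. Anal. Math. 25 (1972), 169--191.
\bibitem{cdv} Y. Colin de Verdi\`ere, Ergodicit\'e et fonctions propres du laplacien, Comm. Math. Phys. 102 (1985), 497--502.
\bibitem{book} C. Garoni, S. Serra-Capizzano, Generalized Locally Toeplitz Sequences: Theory and Applications, Vol. II, Springer, 2018.
\bibitem{gl} P. G\'erard, \'E. Leichtnam, Ergodic properties of eigenfunctions for the Dirichlet problem, Duke Math. J. 71 (1993), 559--607.
\bibitem{ivrii} Ivrii's conjecture and the two-term Weyl law in the plane, preprint, arXiv:2612.30032.
\bibitem{jss} D. Jakobson, Y. Safarov, A. Strohmaier, The semiclassical theory of discontinuous systems and ray-splitting billiards, with an appendix by Y. Colin de Verdi\`ere, Amer. J. Math. 137 (2015); arXiv:1301.6783.
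\bibitem{kolchin} E. R. Kolchin, Differential Algebra and Algebraic Groups, Academic Press, 1973.
\bibitem{laz} V. F. Lazutkin, The existence of caustics for a billiard problem in a convex domain, Math. USSR Izv. 7 (1973), 185--214.
\bibitem{ms} T. McKenzie, M. Sabri, Quantum ergodicity for periodic graphs, Comm. Math. Phys. 403 (2023); arXiv:2208.12685.
\bibitem{miller} L. Miller, Refraction of high-frequency waves density by sharp interfaces and semiclassical measures at the boundary, J. Math. Pures Appl. 79 (2000), 227--269.
\bibitem{rosenblum} M. Rosenblum, A concrete spectral theory for self-adjoint Toeplitz operators, Amer. J. Math. 87 (1965), 709--718.
\bibitem{rosenlicht} M. Rosenlicht, On Liouville's theory of elementary functions, Pacific J. Math. 65 (1976), 485--492.
\bibitem{serra} S. Serra-Capizzano, Generalized locally Toeplitz sequences: spectral analysis and applications to discretized partial differential equations, Linear Algebra Appl. 366 (2003), 371--402.
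\bibitem{shn} A. I. Shnirelman, Ergodic properties of eigenfunctions, Uspekhi Mat. Nauk 29:6 (1974), 181--182.
\bibitem{sy} A. V. Sobolev, D. Yafaev, On spectral analysis of self-adjoint Toeplitz operators, J. Operator Theory 84 (2020).
\bibitem{uv} I. Ul\v{c}akar, L. Vidmar, Tight-binding billiards, arXiv:2206.07078.
\bibitem{zel} S. Zelditch, Uniform distribution of eigenfunctions on compact hyperbolic surfaces, Duke Math. J. 55 (1987), 919--941.
\bibitem{zz} S. Zelditch, M. Zworski, Ergodicity of eigenfunctions for ergodic billiards, Comm. Math. Phys. 175 (1996), 673--682.
\end{thebibliography}

\end{document}
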